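# Nearest Neighbour Semi-functional Partial Linear Quantile Regression: Exact Hub Exponents and Rates for Gaussian Curves with Polynomial Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Lu, Zhang and Zhang (2018) proposed a $k$-nearest-neighbour (kNN) estimator for semi-functional partial linear quantile regression and left its theory open. For the uniform kernel, and under regularity conditions free of small-ball probabilities, we expand the coefficient estimator around a centre determined by the curves. Each observation enters through its in-degree, the number of curves that use it as a neighbour. We then find the exact growth exponent of every $\ell^q$ norm of the in-degrees, for Gaussian curves in a Hilbert norm with eigenvalues $\lambda_j\sim cj^{-\nu}$ and $k=n^{\kappa+o(1)}$, $\kappa<1$. Among $n$ Brownian paths in $L^2$, for example, the most popular is the nearest neighbour of $n^{0.216\ldots+o_P(1)}$ others. If also $k\ge(\log n)^6$ and a nondegeneracy condition holds (one nonnegative scalar covariate suffices), the stochastic error of the estimator has exact order $n^{-1/2}(n/k)^{1-\theta+o_P(1)}$, where $\theta<1$ solves an explicit equation. Root-$n$ consistency then fails even when the nonparametric component is constant. Replacing nearest neighbours by blocks restores a root-$n$ stochastic error. We also characterize the Gaussian laws for which the second moment of the in-degree is $k^2n^{o(1)}$.

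**Key words and phrases:** *Functional data analysis; Hubs; Large deviations; Nearest neighbours; Quantile regression.*

**AMS Subject Classifications:** *Primary 62G20, Secondary 62G08, 60D05, 60F10.*

**Short title:** *Hubs in kNN Quantile Regression*

## 1 Introduction

Local smoothing in a semi-metric space is a basic tool of functional data analysis (Ferraty and Vieu, 2006). The semi-functional partial linear model $Y=m(X)+Z^\top\beta+\varepsilon$ combines it with a linear effect of scalar covariates, in the hope that $\beta$ remains estimable at the rate $n^{-1/2}$. Aneiros-Pérez and Vieu (2006) treated least squares with kernel weights, and Ling et al. (2017) with kNN weights. Ding et al. (2018) studied the quantile version, using a three-stage procedure like that of Kai et al. (2011). Their theory concerns a fixed bandwidth and curves in a compact set with homogeneous small-ball probabilities. They recommended a kNN version for infinite-dimensional data and posed its theory as an open problem.

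An estimator that averages nearest neighbour fits depends on the *in-degrees* $K_i$, which count how often observation $i$ is used. This is familiar from matching (Abadie and Imbens, 2006). In $\mathbb R^d$ the cone argument of Stone (1977) gives $K_i\le C_dk$. In growing dimension some points, called hubs, have much larger in-degrees (Newman et al., 1983; Radovanović et al., 2010), and they affect graph-based tests (Zhu and Chen, 2023). The closest work for curves is Hörmann and Strenger (2024). They studied the largest in-degree in infinite dimension and showed that it can diverge, using a non-Gaussian law carried by the coordinate axes. We know of no earlier determination of the polynomial growth exponent of in-degrees for a Gaussian process, Brownian motion included.

In this paper we first derive a linear representation of the kNN quantile estimator in terms of the in-degrees. Our main result then determines all their growth exponents, for Gaussian curves in a Hilbert norm with polynomially decaying eigenvalues. The two results give the exact exponent and the limit law of the stochastic error. Under a mild nondegeneracy condition this error is polynomially larger than $n^{-1/2}$, for a reason unrelated to smoothing bias.

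Two earlier ideas lie behind the Gaussian calculation. Exponential tilting is the standard way to evaluate small balls with random centres (see Dereich, 2003). In lossy coding it is known that a codeword matching the source has an atypical empirical law (Zamir and Rose, 2001; Dembo and Kontoyiannis, 2002). That phenomenon corresponds to the typical edge of our graph. The variance and the largest hubs depend on atypical edges, whose two endpoints and length must be tilted together.

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates the exponents in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

Fix $\tau\in(0,1)$. We observe independent copies $(X_i,Z_i,Y_i)$, $i\le n$, of
$$Y=m_\tau(X)+Z^\top\beta_\tau+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z)=\tau. \tag{1}$$
The curve $X$ lies in a semi-metric space $(\mathcal F,d)$, and $Z\in\mathbb R^p$. Write $V=(1,Z^\top)^\top$, $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$.

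### 2.2 Estimation

Let $\mathcal N_j$ index the $k$ curves nearest to $X_j$, with $j$ excluded and ties broken by index. The number $k=k_n$ is deterministic. The first stage minimizes
$$\sum_{i\in\mathcal N_j}\rho_\tau(Y_i-V_i^\top\gamma) \tag{2}$$
over $\gamma\in\mathbb R^{p+1}$. Let $\tilde\gamma_j$ be the minimizer of least norm and $\tilde a_j$ its intercept. The second stage takes any measurable minimizer $\hat\beta_\tau$ of
$$\sum_{j=1}^n\rho_\tau(Y_j-\tilde a_j-Z_j^\top b). \tag{3}$$
This is the estimator of Ding et al. (2018, Section 2.4) with the uniform kernel. Their third stage re-estimates $m_\tau$ and does not alter $\hat\beta_\tau$.

### 2.3 In-degrees and block neighbours

Define
$$K_i=\#\{j:i\in\mathcal N_j\},\qquad \|K\|_q=\Big(\sum_iK_i^q\Big)^{1/q},\qquad s_n=\frac{\|K\|_2}{nk},$$
with $\|K\|_\infty=\max_iK_i$. Since $\sum_iK_i=nk$ and $K_i\le n$, we have $n^{-1/2}\le s_n\le k^{-1/2}$.

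For comparison we also use *block neighbours*. Among the unassigned curves, find one whose $k$th nearest unassigned curve is closest. Put it in a block with its $k$ nearest unassigned curves, and repeat while more than $k$ curves remain. Now let $\mathcal N_j$ consist of the other members of the block of $j$. The leftover curves keep their nearest neighbours. Block neighbours appear only in Theorem 1 and Corollary 1.

## 3 Asymptotic properties

Let $f(\cdot\mid z,x)$ be the conditional density of $\varepsilon$, and let $e_1=(1,0,\dots,0)^\top$. Put
$$G(x)=E\{f(0\mid Z,X)VV^\top\mid X=x\},\qquad H(x)=E\{f(0\mid Z,X)Z\mid X=x\},$$
$$M=E\{f(0\mid Z,X)ZZ^\top\},\qquad A_i=H(X_i)e_1^\top G(X_i)^{-1}V_i,\qquad N=E\{(Z_1-A_1)(Z_1-A_1)^\top\}.$$
Each result uses some of the following conditions.

- **(C1)** $Z$ is bounded and $\operatorname{Var}(Z)$ is nonsingular. For some $C$ and all $x,x'$, $P(Z\in\cdot\mid X=x)\le C\,P(Z\in\cdot\mid X=x')$.
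- **(C2)** Uniformly in $(z,x)$, the density $f(\cdot\mid z,x)$ is bounded, Lipschitz, and bounded away from zero on each compact interval.
- **(C3)** $m_\tau$ is bounded, and $m_\tau$ and $G$ are uniformly continuous.
- **(C4)** $k\ge(\log n)^6$ and $k/n\to0$. For each $\epsilon>0$ there are $o(\sqrt{n/k})$ sets of diameter at most $\epsilon$ whose union contains $X$ with probability $1-o(\sqrt{k/n})$.
- **(C5)** $d(x,x')=\|\Phi x-\Phi x'\|$, where $\Phi X$ is a nonconstant Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Also $\log k/\log n\to\kappa\in[0,1)$.
- **(C6)** $\lambda_j\sim c_\lambda j^{-\nu}$ for some $c_\lambda>0$ and $\nu>1$.

**Remark 1** Condition C2 allows normal and Cauchy errors. The covering requirement in C4 holds for every law on a compact set when $k/n\to0$. It also holds under C5 and C6, as shown in the proof of Theorem 3. Taking $\Phi$ to be differentiation in C5 gives the usual derivative semi-metrics.

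**Theorem 1.** *Assume C1–C4, and use nearest or block neighbours. There are vectors $\beta_n$, depending on the sample only through $X_1,\dots,X_n$, such that $\beta_n\to\beta_\tau$ in probability and*
$$\hat\beta_\tau-\beta_n=M^{-1}\frac1n\sum_{i=1}^n\Big(Z_i-\frac{K_i}{k}A_i\Big)\psi_\tau(\varepsilon_i)+o_P(s_n). \tag{4}$$
*With $\omega_j=\max_{i\in\mathcal N_j}|m_\tau(X_i)-m_\tau(X_j)|$, they satisfy, for large $n$,*
$$|\beta_n-\beta_\tau|\le C\Big\{\frac1n\sum_j\omega_j+\Big(\frac{\log n}{k}\Big)^{3/4}\Big\}. \tag{5}$$

**Corollary 1.** *Under C1–C4, block neighbours give*
$$\sqrt n(\hat\beta_\tau-\beta_n)\xrightarrow{\mathcal L}N\big(0,\tau(1-\tau)M^{-1}NM^{-1}\big).$$

This is the limit law stated by Ding et al. (2018) for a fixed bandwidth. It corresponds to putting $K_i/k=1$ in (4). We now show how far the nearest neighbours of Gaussian curves are from that situation.

For $\sigma>0$ and $\varpi\ge0$, factor $1+\sigma w+\varpi w^2=(1+z_1w)(1+z_2w)$ and set $S(\sigma,\varpi)=z_1^{1/\nu}+z_2^{1/\nu}$, using principal powers. For $q>0$ define
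$$\Psi(q,\theta)=q(1+\theta)-(q-1)S(1,\theta)-S\big(1+q\theta,\ \theta(1+q-q\theta)\big). \tag{6}$$
By Lemma A.5, $\Psi(q,\cdot)$ has a unique zero $\theta_q$ in $(0,1+1/q)$. Moreover $\theta_1=1$, and $1/q<\theta_q<1$ for $q>1$. Put
$$\eta(q)=1+\frac1q-(1-\kappa)\theta_q,\qquad \delta=\frac{4\nu^2\sin^2\{\pi/(6\nu)\}-1}{\nu^2-1}\in(0,1). \tag{7}$$

**Theorem 2.** *Assume C5 and C6. Bounded $k$ is allowed.*

*(a) For every $q\in[1,\infty]$,*
$$\frac{\log\|K\|_q}{\log n}\xrightarrow{P}\inf_{1\le r\le q}\eta(r),$$
*where $r$ ranges over real numbers.*

*(b) For every fixed $b_0\in(0,1)$, the smallest set $I$ with $\sum_{i\in I}K_i\ge b_0nk$ has $n^{1-(1-\kappa)\delta+o_P(1)}$ elements.*

*(c) $s_n=n^{-1/2+(1-\kappa)(1-\theta_2)+o_P(1)}$, and $\|K\|_\infty/\|K\|_2\to0$ in probability.*

**Theorem 3.** *Assume C1–C3, C5, C6 and $k\ge(\log n)^6$. Suppose $v\in\mathbb R^p$ satisfies $\inf_x|v^\top M^{-1}H(x)|>0$, and put*
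$$\sigma_n^2=\frac{\tau(1-\tau)}{n^2k^2}\sum_iK_i^2\,E\{(v^\top M^{-1}A_i)^2\mid X_i\}.$$
*Then*
$$\frac{v^\top(\hat\beta_\tau-\beta_n)}{\sigma_n}\xrightarrow{\mathcal L}N(0,1),\qquad \sigma_n=n^{-1/2}(n/k)^{1-\theta_2+o_P(1)}. \tag{8}$$
*For every sequence $c_n=c_n(X_1,\dots,X_n)$, including $c_n=\beta_\tau$, we have $\sqrt n\,|\hat\beta_\tau-c_n|\to\infty$ in probability. If $m_\tau$ is constant and $\kappa\ge2/3$, then (8) holds with $\beta_\tau$ in place of $\beta_n$.*

**Theorem 4.** *Assume C5 only, and let $D(t)=\sum_j\log(1+t\lambda_j)$. Then $EK_1^2=k^2n^{o(1)}$ if and only if $D$ is slowly varying at infinity. In that case also $\max_iK_i=k\,n^{o_P(1)}$.*

**Remark 2** A vector $v$ as in Theorem 3 exists whenever a component of $Z$ is nonnegative, such as a treatment indicator or a percentage. By C1 and C2, the corresponding component of $H(x)$ is then bounded away from zero, and we take $v$ to be the corresponding column of $M$.

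**Remark 3** The difference $\beta_n-\beta_\tau$ is a bias conditional on the curves. We do not claim that it is negligible for nonconstant $m_\tau$. Theorem 3 says that the rate $n^{-1/2}$ is lost even if this bias is known and subtracted.

## 4 Examples

**Brownian motion.** In $L^2[0,1]$, Brownian motion and the Brownian bridge have $\nu=2$. Then $S(\sigma,\varpi)=(\sigma+2\sqrt\varpi)^{1/2}$, and $\theta_q$ solves
$$q(1+\theta)=(q-1)\sqrt{1+2\sqrt\theta}+\sqrt{1+q\theta+2\sqrt{\theta(1+q-q\theta)}}.$$
Numerically, $\theta_2\approx0.9784$. For $\kappa=0$ the function $\eta$ is smallest near $q=12$, where $\theta_{12}\approx0.8672$. Also $\delta=(7-4\sqrt3)/3$. Table 1 lists the resulting orders.

*Table 1: Orders for Brownian curves, up to factors $n^{o_P(1)}$*

| Quantity | Order |
|---|---|
| Largest in-degree, $k=1$ | $n^{0.216\ldots}$ |
| Fewest curves supplying 99% of the nearest neighbours, $k=1$ | $n^{4(\sqrt3-1)/3}=n^{0.976\ldots}$ |
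| Mean squared in-degree, $k=1$ | $n^{0.043\ldots}$ |
| Stochastic error in Theorem 3, $k=\lceil(\log n)^6\rceil$ | $n^{-0.478\ldots}$ |

For a model covered by Theorem 3, let $X$ be Brownian, $Z$ Bernoulli and $\varepsilon$ standard normal, all independent, with $\tau=1/2$ and $m_\tau=0$. Take $k=\lceil n^{3/4}\rceil$. The kNN estimator is not root-$n$ consistent. By (5) and Corollary 1, the block estimator is root-$n$ consistent and asymptotically normal.

**Choice of semi-metric.** Integrated Brownian motion has $\nu=4$ in the $L^2$ metric and $\nu=2$ in the first-derivative semi-metric. Differentiation thus raises $\delta$ from about $0.0060$ to about $0.0239$.

**Very smooth curves.** If the covariance has finite rank, or $\lambda_j=e^{-j}$, then $D$ is slowly varying and Theorem 4 excludes hubs of polynomial size.

## 5 Concluding remarks

The first-order behaviour of the kNN quantile estimator is governed by the in-degrees of the neighbour graph. For Gaussian curves with polynomial spectrum, equation (6) determines their growth exponents. These concern the graph alone, so they apply beyond quantile regression. For instance, if the responses have constant conditional variance, the average of the leave-one-out kNN means has conditional variance proportional to $s_n^2$.

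The exponents are small, and we have not identified the factors $n^{o(1)}$, which will matter at practical sample sizes. Our proofs also do not cover non-uniform kernels, cross-validated $k$, or hub exponents for non-Hilbert norms.

## 6 Appendix

The positive constants $c,C$ may change from line to line, and $n$ is large. Until the end of the proof of Corollary 1, probabilities are conditional on the curves unless stated otherwise. Thus the $\xi_i=(Z_i,Y_i)$ are independent. Constants do not depend on the curves.

Put $r_n=k^{-1}\log n$, $\gamma_0(x)=(m_\tau(x),\beta_\tau^\top)^\top$ and
$$\Lambda_x(\gamma)=E\{\rho_\tau(Y-V^\top\gamma)-\rho_\tau(\varepsilon)\mid X=x\}.$$
This function is convex and Lipschitz, with minimum $0$ at $\gamma_0(x)$. Its Hessian is $E\{f(V^\top(\gamma-\gamma_0(x))\mid Z,x)VV^\top\mid X=x\}$. By C1–C3 the Hessian is bounded, Lipschitz, and positive definite on bounded sets, all uniformly in $x$. In particular $\Lambda_x(\gamma)\ge c|\gamma|-C$.

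Hence $\bar\Lambda_j=k^{-1}\sum_{i\in\mathcal N_j}\Lambda_{X_i}$ has a unique minimizer $\gamma_j^*$, with intercept $a_j^*$ and $|\gamma_j^*|\le C_0$. Since $|\nabla\bar\Lambda_j(\gamma_0(X_j))|\le C\omega_j$, strong convexity gives
$$|\gamma_j^*-\gamma_0(X_j)|\le C\omega_j. \tag{9}$$
Let $\Gamma_j=\nabla^2\bar\Lambda_j(\gamma_j^*)$ and $U_j(\gamma)=k^{-1}\sum_{i\in\mathcal N_j}V_i\psi_\tau(Y_i-V_i^\top\gamma)$. Let $\bar\gamma_j$, with intercept $\bar a_j$, be the least-norm minimizer of (2) over $\Theta=\{|\gamma|\le C_0+1\}$. A superscript $(l)$ means that $\xi_l$ is replaced by an independent copy.

**Lemma A.1.** *Assume C1–C3 and $k\ge(\log n)^6$. For each $j,l$, with probability at least $1-2n^{-10}$, we have $\bar\gamma_j=\tilde\gamma_j$ and*
$$|\bar\gamma_j-\gamma_j^*|\le Cr_n^{1/2},\qquad |\bar\gamma_j-\gamma_j^*-\Gamma_j^{-1}U_j(\gamma_j^*)|\le Cr_n^{3/4},\qquad |\bar\gamma_j-\bar\gamma_j^{(l)}|\le Cr_n.$$

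*Proof.* The process $\mathbb D=U_j+\nabla\bar\Lambda_j$ is centred. Its summands are bounded, and their increments have variance at most $C|\gamma-\gamma'|$. Take a $k^{-1}$-net of $\Theta$ with at most $(Ck)^{p+1}$ points. Moving to the closest net point $\gamma^\circ$ changes $U_j$ by at most $Ck^{-1}\#\{i\in\mathcal N_j:|Y_i-V_i^\top\gamma^\circ|\le C/k\}$, and this count has bounded mean. Bernstein's inequality and a union bound therefore give, with probability at least $1-n^{-10}$,
$$|\mathbb D(\gamma)|\le Cr_n^{1/2},\qquad |\mathbb D(\gamma)-\mathbb D(\gamma')|\le C\{(r_n|\gamma-\gamma'|)^{1/2}+r_n\}\quad\text{for all }\gamma,\gamma'\in\Theta. \tag{10}$$

The vector $-kU_j(\gamma)$ is a subgradient of (2). By (10) and strong convexity, it points strictly outwards on the sphere of radius $C'r_n^{1/2}$ about $\gamma_j^*$, for large $C'$. So all constrained and unconstrained minimizers lie inside this sphere, and the two sets of minimizers coincide.

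Almost surely no $\gamma$ has more than $p+1$ zero residuals, so $|U_j(\bar\gamma_j)|\le C/k$. Then (10) gives $\nabla\bar\Lambda_j(\bar\gamma_j)=U_j(\gamma_j^*)+O(r_n^{3/4})$. Taylor's formula yields the second bound.

If (10) also holds for the modified sample, then $|U_j(\bar\gamma_j^{(l)})|\le C/k$, because the replacement changes $U_j$ by at most $C/k$. For $h=|\bar\gamma_j-\bar\gamma_j^{(l)}|$, strong convexity and (10) give $ch\le C\{(r_nh)^{1/2}+r_n\}$. Hence $h\le Cr_n$. ∎

The next lemma controls remainders built from overlapping neighbourhoods. Its proof borrows the cloning device of Feldman et al. (2021).

**Lemma A.2.** *Let $W_1,\dots,W_k$, $k\ge2$, be independent, with laws satisfying $P_l\ge c_0P_i$ for all $i,l$, where $0<c_0<1$. Let $R$ be a symmetric function of them with $|R|\le\Delta$. Then for every $I\subset\{1,\dots,k\}$,*
$$\operatorname{Var}\{E(R\mid W_I)\}\le C(c_0)\,\Delta^2\,|I|\,k^{-1}\log k.$$

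*Proof.* Assume $I\ne\emptyset$. Put $g=\lceil2c_0^{-1}\log k\rceil$ and $r=\lfloor(k-|I|)/(g|I|)\rfloor$. Choose disjoint groups $J_{s,i}\subset I^c$ of size $g$, for $1\le s\le r$ and $i\in I$. For $l\in J_{s,i}$, toss a coin. With probability $c_0$ draw $W_l$ from $P_i$ and call it a clone. Otherwise draw it from $(P_l-c_0P_i)/(1-c_0)$.

With probability at least $1-1/k$ every group contains a clone. Select the first clone of each group. Let $\mathcal G$ be generated by the coins and the unselected variables outside $I$. It is independent of $W_I$.

Given $\mathcal G$, on the event just described, $R$ is a symmetric function of $r+1$ independent and identically distributed blocks, one of which is $W_I$. Its centred projections on the blocks are orthogonal and have equal variances. So each variance is at most $\Delta^2/(r+1)$. Jensen's inequality gives
$$\operatorname{Var}\{E(R\mid W_I)\}\le\Delta^2\{(r+1)^{-1}+k^{-1}\}.$$
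Finally, $(r+1)(g+1)|I|\ge k$. ∎

**Proof of Theorem 1.** *Step 1: the curves.* This step is unconditional. Take a cover as in C4. A curve in a covering set that holds more than $k$ sample curves has all its nearest neighbours within $\epsilon$. Likewise, blocks have diameter at most $2\epsilon$ as long as some covering set holds more than $k$ unassigned curves. In both cases only $o_P(\sqrt{nk})$ curves have a neighbour farther than $2\epsilon$.

Call $j$ *remote* if it has a neighbour farther than $\epsilon_n$. For $\epsilon_n\to0$ slowly enough, the following hold with probability tending to one:

- at most $\epsilon_n\sqrt{nk}$ indices are remote;
- $n^{-1}\sum_jE\{f(0\mid Z,X)ZZ^\top\mid X=X_j\}$ is within $\epsilon_n$ of $M$.

Fix such curves. All terms $o(\cdot)$ below are uniform over them. By C3, $n^{-1}\sum_j\omega_j=o(1)$.

*Step 2: the centre.* Let $\beta_n$ minimize $\bar M(b)=n^{-1}\sum_jE\Lambda_{X_j}(\bar a_j,b)$. It is unique and bounded. For $b$ in a bounded set define
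$$g_j(a,b)=E\{Z_j\psi_\tau(Y_j-a-Z_j^\top b)\}=-\nabla_b\Lambda_{X_j}(a,b),\qquad H_j=-\partial_ag_j(a_j^*,b),$$
$$F_j=H_je_1^\top\Gamma_j^{-1}U_j(\gamma_j^*),\qquad R_j=g_j(\bar a_j,b)-g_j(a_j^*,b)+F_j.$$
Then $EF_j=0$ and $R_j$ is bounded. By Lemma A.1, $|R_j|\le Cr_n^{3/4}$ outside an event of probability $2n^{-10}$. By (9), $|g_j(a_j^*,\beta_\tau)|\le C\omega_j$. Hence $|\nabla\bar M(\beta_\tau)|\le C(n^{-1}\sum_j\omega_j+r_n^{3/4})$. This proves (5) and $\beta_n\to\beta_\tau$.

From now on $|b-\beta_n|\le Cs_n$, and bounds are uniform in such $b$. Put $T(b)=n^{-1}\sum_jZ_j\psi_\tau(Y_j-\bar a_j-Z_j^\top b)$. Lemma A.1 and (9) show that $n^{-1}\sum_jE|\bar a_j-m_\tau(X_j)|=o(1)$, so $\nabla^2\bar M(b)=M+o(1)$. Since $\bar a_j$ is independent of $\xi_j$,
$$ET(b)=-\nabla\bar M(b)=-M(b-\beta_n)+o(s_n).$$
With $u_j=Z_j\psi_\tau(Y_j-\bar a_j-Z_j^\top b)-g_j(\bar a_j,b)-Z_j\psi_\tau(\varepsilon_j)$, we have
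$$T(b)-ET(b)=\frac1n\sum_j\{Z_j\psi_\tau(\varepsilon_j)+u_j+(R_j-ER_j)-F_j\}. \tag{11}$$

*Step 3: the terms $u_j$.* The integral of $u_j$ over $\xi_j$ is zero, and
$$\sum_jE|u_j|^2\le C\sum_j\{E|\bar a_j-m_\tau(X_j)|+|b-\beta_\tau|\}=o(n).$$
For $l\ne j$ we have $Eu_j^\top u_l=0$ unless $l\in\mathcal N_j$. In that case, as in the leave-one-out calculation of Rogers and Wagner (1978),
$$Eu_j^\top u_l=E(u_j-u_j^{(l)})^\top(u_l-u_l^{(j)}).$$
By Lemma A.1, outside an event of probability $2n^{-10}$,
$$|u_j-u_j^{(l)}|\le C\,I(|Y_j-\bar a_j^{(l)}-Z_j^\top b|\le Cr_n)+Cr_n,$$
and similarly with $j$ and $l$ exchanged. Neither $\bar a_j^{(l)}$ nor $\bar a_l^{(j)}$ depends on $(\xi_j,\xi_l)$. Given all other variables, the two majorants are therefore independent, with means $O(r_n)$. Thus $|Eu_j^\top u_l|\le Cr_n^2$, and
$$E\Big|\sum_ju_j\Big|^2\le o(n)+Cnkr_n^2=o(n).$$

*Step 4: the terms $R_j$.* Clip each $Y_i$ to a fixed interval whose interior contains all values $V^\top\gamma$, $\gamma\in\Theta$. On $\Theta$ this changes (2) by a constant and leaves $U_j$ unchanged. So $R_j$ is a symmetric function of the clipped observations indexed by $\mathcal N_j$. By C1–C3, their laws satisfy the hypothesis of Lemma A.2.

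Truncate each coordinate of $R_j$ at $Cr_n^{3/4}$, at a cost of $O(n^{-5})$ in $L^2$. The covariance of $R_j$ and $R_l$ equals that of their conditional means given the observations in $\mathcal N_j\cap\mathcal N_l$. Since $\sum_{j,l}|\mathcal N_j\cap\mathcal N_l|=\|K\|_2^2$, each coordinate of $n^{-1}\sum_jR_j$ has variance at most
$$Cr_n^{3/2}\,\frac{\log k}{k}\,\frac{\|K\|_2^2}{n^2}\le C(\log n)^{5/2}k^{-1/2}s_n^2=o(s_n^2).$$

*Step 5: the terms $F_j$.* We have
$$\frac1n\sum_jF_j-\frac1n\sum_i\frac{K_i}kA_i\psi_\tau(\varepsilon_i)=\frac1{nk}\sum_i\sum_{j:\,i\in\mathcal N_j}B_{ij}, \tag{12}$$
where $B_{ij}=H_je_1^\top\Gamma_j^{-1}V_i\psi_\tau(Y_i-V_i^\top\gamma_j^*)-A_i\psi_\tau(\varepsilon_i)$ is a bounded function of $\xi_i$. If $j$ is not remote, C3 and (9) give $H_j=H(X_i)+o(1)$, $\Gamma_j=G(X_i)+o(1)$ and $\gamma_j^*=\gamma_0(X_i)+o(1)$. Hence $E|B_{ij}|^2=o(1)$.

Let $K_i'$ count the remote $j$ with $i\in\mathcal N_j$. Then $\sum_iK_i'^2\le k(\epsilon_n\sqrt{nk})^2\le\epsilon_n^2\|K\|_2^2$. The quantity (12) has mean zero, so by independence its second moment is at most
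$$(nk)^{-2}\sum_i\{o(1)K_i+CK_i'\}^2=o(s_n^2).$$

*Step 6: convexity.* Let $\mathcal W=n^{-1}\sum_i(Z_i-K_iA_i/k)\psi_\tau(\varepsilon_i)$, which is $O(s_n)$ in $L^2$. Steps 2–5 show that $T(b)=\mathcal W-M(b-\beta_n)+o(s_n)$ in $L^2$. With probability tending to one, $\bar a_j=\tilde a_j$ for all $j$. The increment of (3) from $\beta_n$ to $\beta_n+s_nz$, divided by $ns_n^2$, then equals
$$-s_n^{-1}\int_0^1z^\top T(\beta_n+rs_nz)\,dr=\tfrac12z^\top Mz-z^\top\mathcal W/s_n+o_P(1)$$
for each fixed $z$. The basic corollary of Hjort and Pollard (2011) states that the minimizers of convex processes with such a pointwise expansion, with $M$ positive definite and $\mathcal W/s_n=O_P(1)$, equal $M^{-1}\mathcal W/s_n+o_P(1)$. This is (4). ∎

**Proof of Corollary 1.** At most $k$ curves are left over, so $\sum_i(K_i-k)^2\le2k^3=o(nk^2)$. Hence $s_n\sim n^{-1/2}$, and replacing $K_i/k$ by $1$ in (4) costs $o_P(n^{-1/2})$. Now apply the central limit theorem unconditionally. ∎

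From here on probabilities are unconditional and C5 holds. Identify $X$ with $\Phi X-E\Phi X$, and let $\mu$ be its law. Write points of its support in the eigenbasis as $x=(\sqrt{\lambda_j}\,x_j)_j$, so that the $x_j$ are independent standard normal under $\mu$. Define
$$\operatorname{rk}(x,y)=\mu\{y':\|x-y'\|\le\|x-y\|\},\qquad \pi_\ell(y)=\mu\{x:\operatorname{rk}(x,y)\le e^{-\ell}\}.$$
For fixed $x$, $\operatorname{rk}(x,X)$ is uniform on $(0,1)$. In particular $\int\pi_\ell\,d\mu=e^{-\ell}$.

For $t>0$ put $w_j=t\lambda_j$ and $\alpha_j=\alpha_j(t)=w_j/(1+w_j)$. Let
$$L_t(x,y)=\frac{e^{-t\|x-y\|^2/2}}{\int e^{-t\|x-y'\|^2/2}\mu(dy')}=\prod_j\sqrt{1+w_j}\,\exp\Big\{\frac{\alpha_jx_j^2-w_j(x_j-y_j)^2}2\Big\}. \tag{13}$$
For $q>0$ and $0<\theta<1+1/q$ define
$$g(y)=\int L_t(x,y)^\theta\mu(dx),\qquad \Psi_t(q,\theta)=\log\int g^q\,d\mu,$$
and the probability measure
$$Q(dx,dy)=e^{-\Psi_t(q,\theta)}g(y)^{q-1}L_t(x,y)^\theta\mu(dx)\mu(dy).$$

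**Lemma A.3.** *Let $P_1=1+w+\theta w^2$, $P_2=1+(1+q\theta)w+\theta(1+q-q\theta)w^2$ and*
$$\varphi_{q,\theta}(w)=q(1+\theta)\log(1+w)-(q-1)\log P_1-\log P_2.$$
*Then $\Psi_t(q,\theta)=\frac12\sum_j\varphi_{q,\theta}(w_j)$, and this is convex in $\theta$. Moreover*
$$E_Q\log L_t=q^{-1}\partial_\theta\Psi_t,\qquad \operatorname{Var}_Q(\log L_t)\le C_{q,\theta}\sum_j\alpha_j^2.$$

*Proof.* The Gaussian integrals factor over coordinates, and the products converge because $\sum_jw_j<\infty$. Completing the square in $x$ shows that one coordinate contributes to $g$ the factor
$$(1+w)^{(1+\theta)/2}P_1^{-1/2}\exp\Big[-\frac{\theta w\{1+(1-\theta)w\}}{2P_1}y^2\Big].$$
Since $P_2=P_1+q\theta w\{1+(1-\theta)w\}$, the $q$th power of this factor has mean $\exp\{\varphi_{q,\theta}(w)/2\}$. Convexity follows from Hölder's inequality, and the formula for the mean by differentiation.

Under $Q$ the pairs $(x_j,y_j)$ are independent, and in one coordinate
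$$y\sim N(0,P_1/P_2),\qquad x-y\mid y\sim N\Big(-\frac{1+(1-\theta)w}{P_1}\,y,\ \frac{1+w}{P_1}\Big).$$
Both $P_1$ and $P_2$ are of exact order $(1+w)^2$. So $E_Qx^2\le C$ and $E_Q(x-y)^2\le C/(1+w)$. The variance bound now follows from (13) and Gaussian fourth moments. ∎

With $\upsilon=w/(1+w)^2$, the case $\theta=1$ reads
$$\varphi_{q,1}(w)=-(q-1)\log(1-\upsilon)-\log\{1+(q-1)\upsilon\}. \tag{14}$$
We also need the function
$$h(t,x)=\tfrac12\sum_j\{-\log(1-\alpha_j)-\alpha_j+\alpha_j^2x_j^2\}\ \ge\ h(t,0)\ \ge\ \tfrac14\sum_j\alpha_j^2.$$

**Lemma A.4.** *Fix $q>0$ and $0<\theta<1+1/q$.*

*(a) As $\ell\to\infty$,*
$$\log\int\pi_\ell^q\,d\mu\le-q\theta\ell+\sup_{t:\,h(t,0)\le\ell}\Psi_t(q,\theta)+o(\ell).$$

*(b) For $t,\epsilon>0$ and $\mathcal E=\{\ell\le\log L_t\le(1+2\epsilon)\ell\}$,*
$$\pi_\ell(y)\ge e^{-\theta(1+2\epsilon)\ell}\,g(y)\,Q(\mathcal E\mid y).$$

*Proof.* Restricting the integral in (13) to a ball gives $\operatorname{rk}(x,y)\le1/L_t(x,y)$. Hence $\pi_\ell(y)\ge\mu\{x:(x,y)\in\mathcal E\}$. Since $g(y)Q(\mathcal E\mid y)=\int I_{\mathcal E}L_t^\theta\,\mu(dx)$, part (b) follows.

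For (a), fix $x$ and let $y$ have law $L_t(x,y)\mu(dy)$. Differentiating the logarithm of the denominator in (13) shows that $\log L_t$ has mean $h(t,x)$ and variance
$$t\,\partial_th(t,x)=\tfrac12\sum_j\{\alpha_j^2+2\alpha_j^2(1-\alpha_j)x_j^2\}\le2h(t,x). \tag{15}$$
The function $h(\cdot,x)$ increases continuously from $0$ to $\infty$. Let $t$ be the largest point of the grid $\{e^{i/\sqrt\ell}:i\in\mathbb Z\}$ with $h(t,x)\le\ell-3\sqrt\ell$. By (15), one grid step multiplies $h$ by at most $e^{2/\sqrt\ell}$. So $h(t,x)\ge\ell-5\sqrt\ell$.

By Chebyshev's inequality, $\ell-7\sqrt\ell\le\log L_t\le\ell-\sqrt\ell$ with tilted probability at least $1/2$. The set $\{y:\log L_t(x,y)\ge\ell-7\sqrt\ell\}$ is a ball about $x$, and its $\mu$-measure is therefore at least $\frac12e^{-\ell+\sqrt\ell}>e^{-\ell}$. Consequently
$$\operatorname{rk}(x,y)\le e^{-\ell}\quad\Longrightarrow\quad\log L_t(x,y)\ge\ell-7\sqrt\ell.$$

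The chosen $t$ satisfies $h(t,0)\le\ell$, which forces $\log t\le3\ell$ for large $\ell$. If $\|x\|\le\ell$, the bound $h(t,x)\le t(\sum_j\lambda_j+\|x\|^2)/2$ forces $t\ge1/\ell$. Thus $t$ lies in a set $\mathcal T$ of at most $\ell^2$ grid points, not depending on $x$, all with $h(t,0)\le\ell$. By Fernique's theorem and Markov's inequality,
$$\pi_\ell(y)\le Ce^{-c\ell^2}+e^{-\theta(\ell-7\sqrt\ell)}\sum_{t\in\mathcal T}\int L_t(x,y)^\theta\mu(dx).$$
Take $q$th powers and integrate. The first term is negligible, since the supremum in (a) is nonnegative (let $t\to0$). ∎

**Lemma A.5.** *Assume also C6.*

*(a) For each $q>0$, $\Psi(q,\cdot)$ has a unique zero $\theta_q$ in $(0,1+1/q)$. It is smooth in $q$ and lies strictly between $1$ and $1/q$ when $q\ne1$. At $q=1$ its value is $1$ and its derivative is $-\delta$.*

*(b) $\ell^{-1}\log\int\pi_\ell^q\,d\mu\to-q\theta_q$ for every $q>0$.*

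*(c) $\theta_4>3/4$.*

*Proof.* For $\operatorname{Re}z>0$ we have $\int_0^\infty\log(1+zs^{-\nu})\,ds=c_\nu z^{1/\nu}$, where $c_\nu=\pi/\sin(\pi/\nu)$. Therefore
$$c_\nu S(\sigma,\varpi)=\int_0^\infty\log(1+\sigma s^{-\nu}+\varpi s^{-2\nu})\,ds,\qquad c_\nu\Psi(q,\theta)=\int_0^\infty\varphi_{q,\theta}(s^{-\nu})\,ds. \tag{16}$$
In particular $S$ is smooth for $\sigma,\varpi>0$, and $S(1,\theta)>S(1,0)=1$ for $\theta>0$.

Let $J=(c_\lambda t)^{1/\nu}$. As $t\to\infty$, $t\lambda_{\lceil Js\rceil}$ tends to $s^{-\nu}$ and is at most $Cs^{-\nu}$. Also $|\varphi_{q,\theta}(w)|\le C\log(1+w)$. Dominated convergence gives
$$J^{-1}\Psi_t(q,\theta)\to\tfrac12c_\nu\Psi(q,\theta),\qquad \sum_j\alpha_j^2\asymp J. \tag{17}$$
So $\Psi(q,\cdot)$ is convex. The $\theta$-derivatives in (17) converge too, because the functions are convex and the limit is differentiable.

(a) We have $\Psi(q,0)=0$ and $\Psi(q,1/q)=(1-q)\{S(1,1/q)-1\}$. By (14) and concavity of the logarithm, $\Psi(q,1)$ has the sign of $q-1$. For $q\ne1$, convexity now gives a unique positive zero. It lies between $1$ and $1/q$, and $\partial_\theta\Psi>0$ there.

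Next, $S(2\cosh s,1)=2\cosh(s/\nu)$ gives $S(2,1)=2$ and $\partial_\sigma S(2,1)=\nu^{-2}$. Also $S(1,1)=2\cos\{\pi/(3\nu)\}$. Hence
$$\Psi(1,1)=0,\qquad\partial_\theta\Psi(1,1)=1-\nu^{-2},\qquad\partial_q\Psi(1,1)=4\sin^2\{\pi/(6\nu)\}-\nu^{-2}.$$
Convexity and the implicit function theorem complete (a). The inequalities $1/(2\nu)<\sin\{\pi/(6\nu)\}<1/2$ give $0<\delta<1$.

(b) Take $\theta=\theta_q$, so that $\Psi_t=o(J)$ by (17). The constraint $h(t,0)\le\ell$ implies $J=O(\ell)$, and $\Psi_t$ is bounded for bounded $t$. Lemma A.4(a) gives the upper bound.

For the lower bound choose $t$ with $\frac12c_\nu J\,\partial_\theta\Psi(q,\theta_q)=q(1+\epsilon)\ell$. By Lemma A.3, $\log L_t$ has $Q$-mean $(1+\epsilon+o(1))\ell$ and $Q$-variance $O(\ell)$. So $Q(\mathcal E)\to1$. Lemma A.4(b) gives
$$\int\pi_\ell^q\,d\mu\ge e^{-q\theta_q(1+2\epsilon)\ell+\Psi_t}\,E_Q\{Q(\mathcal E\mid y)^q\}=e^{-q\theta_q(1+2\epsilon)\ell+o(\ell)}.$$
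Let $\epsilon\to0$.

(c) It suffices to show $\Psi(4,3/4)<0$. Here $\varphi=\varphi_{4,3/4}=\log\{(1+w)^7/\Pi(w)\}$, with $\Pi(w)=(1+w+\frac34w^2)^3(1+4w+\frac32w^2)$. Expansion gives
$$\frac{\Pi(w)-(1+w)^7}{w^2}=-\tfrac94-4w-\tfrac{19}{16}w^2+\tfrac{75}{16}w^3+\tfrac{389}{64}w^4+\tfrac{103}{32}w^5+\tfrac{81}{128}w^6.$$
By Descartes' rule of signs, $\varphi$ is positive below some $w_0>0$ and negative above it. So by (16),
$$\nu c_\nu\Psi(4,\tfrac34)=\int_0^\infty\varphi(w)w^{-1-1/\nu}dw\le w_0^{1-1/\nu}\int_0^\infty\varphi(w)w^{-2}dw.$$
The factors $1+zw$ of $\Pi$ have $z=(1\pm i\sqrt2)/2$, three times each, and $z=2\pm\sqrt{5/2}$. These eight numbers sum to $7$. Also $\int_\epsilon^\infty\log(1+zw)w^{-2}dw=z\{1-\log(z\epsilon)\}+o(1)$ as $\epsilon\to0$. The last integral in the display therefore equals $\sum z\log z$. The complex values contribute $\frac32\log\frac34-3\sqrt2\arctan\sqrt2<-4.48$, and the real values contribute less than $4.21$. The sum is negative. ∎

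Define $\ell_\pm$ by $e^{-\ell_+}=k(\log n)^2/n$ and $e^{-\ell_-}=k/(n\log n)$. Both are asymptotic to $(1-\kappa)\log n$.

**Lemma A.6.** *(a) For $q>0$, $EK_1^q\le C_qn^q\int\pi_{\ell_+}^q\,d\mu+O(e^{-c(\log n)^2})$.*

*(b) With $\bar K=n\pi_{\ell_-}(X_1)$, we have $E(K_1\mid X_1)\ge\bar K/2$ and*
$$P(K_1<\bar K/2\mid X_1)\le C/\bar K+C/\log n.$$

*Proof.* Outside an event of probability $ne^{-c(\log n)^2}$, every $j$ has at least $k$ indices $l\ne j$ with $\operatorname{rk}(X_j,X_l)\le e^{-\ell_+}$. Then $K_1\le\#\{j\ne1:\operatorname{rk}(X_j,X_1)\le e^{-\ell_+}\}$. Given $X_1$, this count is binomial with mean at most $b=n\pi_{\ell_+}(X_1)$. Its $q$th moment is at most $b^q$ for $q\le1$, and at most $C_q(1+b^q)$ for $q>1$. In the latter case $Eb^q\ge(Eb)^q\ge1$. This proves (a).

Given $X_1$, the number of $j\ne1$ with $\operatorname{rk}(X_j,X_1)\le e^{-\ell_-}$ is binomial with mean $(1-1/n)\bar K$. For such $j$, the event $1\notin\mathcal N_j$ requires $k$ other curves in a ball of measure at most $k/(n\log n)$. Given $X_1$ and $X_j$, this has probability at most $1/\log n$. So the expected number of indices lost is at most $\bar K/\log n$. Chebyshev's inequality for the binomial count and Markov's inequality for the loss give (b). ∎

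**Proof of Theorem 2.** Lemmas A.5(b) and A.6(a), with Markov's inequality, give
$$\|K\|_r\le n^{\eta(r)+o_P(1)}\quad\text{for every }r>0. \tag{18}$$
Since $\|K\|_q\le\|K\|_r$ for $r\le q$, this proves the upper bound in (a).

By Lemma A.5(b), $\zeta(r)=r\theta_r$ is concave. Define
$$u(r)=1-(1-\kappa)\zeta'(r),\qquad\chi(r)=1-(1-\kappa)\{\zeta(r)-r\zeta'(r)\}.$$
Then $u$ is nondecreasing, $\chi$ is nonincreasing, and
$$\eta(r)=u(r)+\chi(r)/r,\qquad\eta'(r)=-\chi(r)/r^2,\qquad u(1)>0,\qquad\chi(1)=1-(1-\kappa)\delta>0.$$

Fix $r\ge1$ with $\chi(r)>0$ and a small $\epsilon>0$. With $\ell=\ell_-$, let $B=\{y:|\ell^{-1}\log\pi_\ell(y)+\zeta'(r)|\le\epsilon\}$. We argue as in the Gärtner–Ellis theorem. For $0<s<r$, off $B$,
$$\pi_\ell^r\le\pi_\ell^{r+s}e^{s\ell(\zeta'(r)-\epsilon)}+\pi_\ell^{r-s}e^{-s\ell(\zeta'(r)+\epsilon)}.$$
For small $s$, Lemma A.5(b) shows that the right side has integral $o(\int\pi_\ell^r\,d\mu)$. Hence $B$ carries almost all of $\int\pi_\ell^r\,d\mu$, and
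$$n\mu(B)\ge n^{\chi(r)-r\epsilon-o(1)}\to\infty,\qquad\inf_Bn\pi_\ell\ge n^{u(r)-\epsilon-o(1)}\to\infty.$$

The sample has $(1+o_P(1))n\mu(B)$ points in $B$. By Lemma A.6(b), the expected number of these with $K_i<n\pi_\ell(X_i)/2$ is $o(n\mu(B))$. Since $\epsilon$ is arbitrary,
$$\frac{\log\|K\|_q}{\log n}\ge u(r)+\frac{\chi(r)}q-o_P(1)=\eta(r)-\chi(r)\Big(\frac1r-\frac1q\Big)-o_P(1).$$
Let $r$ increase to $\sup\{r\in[1,q]:\chi(r)>0\}$. Then either $r\to q$ or $\chi(r)\to0$, so the subtracted term vanishes. This proves (a).

For (b), note that $nk=n^{\eta(1)+o(1)}$. For $q>1$, Hölder's inequality gives $b_0nk\le|I|^{1-1/q}\|K\|_q$. For $q<1$, the in-degrees outside the $N_0$ largest sum to at most $N_0^{1-1/q}\|K\|_q$. By (18), the number $q\{\eta(1)-\eta(q)\}/(q-1)$ is thus a lower bound for the required exponent when $q>1$, and an upper bound when $q<1$. It tends to $-\eta'(1)=\chi(1)$ as $q\to1$.

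For (c), $\theta_2<1$ and $\theta_4>3/4$ give $\eta(4)<\eta(2)$. So $\chi(2)>0$, and $\eta$ decreases on $[1,2]$. By (a), $\|K\|_2=n^{\eta(2)+o_P(1)}$, which gives the order of $s_n$. By (18), $\|K\|_\infty\le n^{\eta(4)+o_P(1)}=o_P(\|K\|_2)$. ∎

**Proof of Theorem 3.** We first check C4. Take $J=\lceil(\log n)^b\rceil$ with $1/\nu<b<1$. Markov's inequality for $\exp\{\sum_{j>J}\lambda_jx_j^2/(4\lambda_{J+1})\}$ gives, for large $n$,
$$\mu\Big\{\sum_{j>J}\lambda_jx_j^2>\epsilon^2\Big\}\le e^{-\epsilon^2/(8\lambda_{J+1})}=o(1/n).$$
Also $\mu\{\|x\|>\log n\}=o(1/n)$. The remaining set is covered by $(3\epsilon^{-1}\log n)^J=n^{o(1)}$ sets of diameter at most $4\epsilon$. Since $\kappa<1$, C4 holds and Theorem 1 applies.

By C1, C2 and the assumption on $v$, the quantities $E\{(v^\top M^{-1}A_i)^2\mid X_i\}$ are bounded above and away from zero. So $\sigma_n\asymp s_n$, and Theorem 2(c) gives its order. The terms $Z_i\psi_\tau(\varepsilon_i)$ in (4) contribute $O_P(n^{-1/2})=o_P(\sigma_n)$. Therefore
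$$\frac{v^\top(\hat\beta_\tau-\beta_n)}{\sigma_n}=-\frac1{nk\sigma_n}\sum_iK_i\,v^\top M^{-1}A_i\,\psi_\tau(\varepsilon_i)+o_P(1).$$
Given the curves, the sum has independent centred terms and variance one. By the Berry–Esseen inequality, its conditional distribution function is within $C\|K\|_\infty/\|K\|_2=o_P(1)$ of the standard normal one. This proves (8).

Since $\beta_n-c_n$ is a function of the curves, the same bound gives $\limsup_nP\{|v^\top(\hat\beta_\tau-c_n)|\le\epsilon\sigma_n\}\le C\epsilon$ for every $\epsilon>0$. As $\sqrt n\sigma_n\to\infty$ in probability, the second claim follows. If $m_\tau$ is constant and $\kappa\ge2/3$, then (5) gives $|\beta_n-\beta_\tau|\le n^{-1/2+o(1)}=o_P(\sigma_n)$. ∎

**Proof of Theorem 4.** We have $tD'(t)=\sum_j\alpha_j$ and $D(2t)-D(t)=\sum_j\log(1+\alpha_j)\ge\frac12\sum_j\alpha_j$. So $D$ is slowly varying exactly when $\sum_j\alpha_j=o(D(t))$.

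Suppose this holds. Then $h(t,0)\sim D(t)/2$. For $q\ge1$, (14) gives $\Psi_t(q,1)\le C_q\sum_j\alpha_j=o(h(t,0))$. Lemma A.4(a) with $\theta=1$ and Lemma A.6(a) yield $EK_1^q\le k^qn^{o(1)}$ for every $q\ge1$. Both upper bounds follow, the one for the maximum by taking $q$ large. The matching lower bounds follow from $\sum_iK_i=nk$.

Conversely, suppose $D$ is not slowly varying. Let $\bar h(t)=Eh(t,X)$, so that $\bar h\to\infty$ and $\bar h\le D/2$. Let $\Sigma_t=\sum_j\alpha_j^2(1-\alpha_j)^2$. With a dot denoting $t\,d/dt$,
$$\dot{\bar h}=\tfrac12\sum_j\alpha_j^2(3-2\alpha_j),\qquad\ddot{\bar h}=3\Sigma_t.$$

We claim that $\Sigma_t\ge c_1\bar h(t)$ along some sequence $t\to\infty$, for some $c_1>0$. Otherwise $\ddot{\bar h}=o(\bar h)$. Then $\dot{\bar h}^2-\epsilon^2\bar h^2$ is eventually nonincreasing for each $\epsilon>0$, so $\dot{\bar h}=o(\bar h)$. This gives $\sum_j\alpha_j^2=o(\bar h)$, and $\bar h(ts)\le s^{1/2}\bar h(t)$ for $s\ge1$ and large $t$. The identity $\alpha_j(t)=\int_1^\infty\alpha_j(ts)^2s^{-2}ds$ then yields $\sum_j\alpha_j=o(\bar h)=o(D)$, a contradiction.

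Along this sequence put $\epsilon=c_1/128$, and choose $n$ so that $\ell=\ell_-\sim\bar h(t)/(1+\epsilon)$. Use $Q$ with $q=\theta=1$. Then $\log L_t$ has mean $\bar h(t)$ and variance $O(\bar h(t))$, so $Q(\mathcal E)\to1$. By (14), $\varphi_{1/2,1}\le-\upsilon^2/8$, and hence $\int g^{1/2}d\mu\le e^{-\Sigma_t/16}$. It follows that $Q(g\le e^{\Sigma_t/16})\le e^{-\Sigma_t/32}\to0$. Lemma A.4(b) now gives
$$\int\pi_\ell^2\,d\mu\ge e^{-2(1+2\epsilon)\ell}E_Q\{g(y)\,Q(\mathcal E\mid y)^2\}\ge\tfrac12e^{-2\ell+c_1\ell/32}.$$
By Lemma A.6(b), $EK_1^2\ge\frac14n^2\int\pi_\ell^2\,d\mu\ge k^2n^{c}$ for infinitely many $n$. ∎
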